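# Exactly Truthful Elicitation of Multi-Attribute Personal Data from Finitely Many Agents in Hidden Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A personal measurement cannot be compared with a peer's measurement of the same object. The Personalized Peer Truth Serum compares it with a cluster of similar agents, but its main guarantee needs infinitely many agents and their true cluster labels. We remove both requirements for Gaussian clusters with at least two attributes, when the cluster parameters are drawn independently across clusters and attributes from unknown priors.

Suppose the number of clusters $K\ge5$ is known, and each prior has a known rectangular support and a known positive lower bound there. Then a number of agents depending only on $K$ makes honesty an exact, strict equilibrium, even against joint misreports of all attributes. Six agents suffice, without knowledge of $K\ge5$, if each attribute has a known variance and its prior has at least five support points in a known interval. Both are existence results with unbounded payments. We also give a closed-form mechanism for infinite populations, and show that neither the second attribute nor the independence assumption can simply be dropped.

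## 1 Introduction

Peer consistency mechanisms pay for unverifiable data by comparing reports about a common object. Health records and household sensor readings offer no common object. Goel and Faltings [2019] addressed this with the *Personalized Peer Truth Serum (PPTS)*, which scores an attribute by how much more likely it is in the agent's cluster than in the population. Their main theorem states that honesty is an equilibrium with positive expected payoff.

That theorem assumes an infinite population and an oracle for cluster labels. The oracle is the harder requirement to remove, because an agent can influence any label computed from her report. Section 6 shows that she can profit by doing so in PPTS.

We use a different source of incentives. Suppose an agent knew the typical heights of the clusters and also their typical weights. She would still not know which height goes with which weight. Her own record is evidence about this matching, and the other reports can test that evidence. We call the resulting schemes *Label-Free Truth Serums (LFTS)*. Our contributions, in the model of Section 3, are as follows:

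- We obtain **exact, strict truthfulness with finitely many agents and no labels**, with unknown, cluster-specific means and variances. This needs a known $K\ge5$ and priors bounded below on a known rectangular support (Theorem 1).
- We show that **six agents suffice** for every $K\ge5$ when variances are known and the priors on the means have at least five support points in a known interval (Theorem 2).
- For infinitely many agents, we give a **closed-form score** for every $K\ge2$ and all priors with densities (Theorem 3).
- We show that **no mechanism gives strict incentives** over comparable classes of priors if there is one attribute, or if the parameters of different attributes may be arbitrarily dependent (Theorem 4).

## 2 Related Work

The closest work is PPTS [Goel and Faltings, 2019], which builds on the logarithmic scores of [Prelec, 2004] and [Radanovic and Faltings, 2015].

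For finite signal spaces, [Kong, 2020] achieves exact truthfulness from finitely many shared tasks by estimating a squared determinant without bias. [Aznag *et al.*, 2026] and [Kong, 2026] determine how many tasks this approach needs.

For continuous signals, [Schoenebeck and Yu, 2021] obtain approximate guarantees from shared tasks. Exact guarantees for finite populations have used additional reports [Radanovic and Faltings, 2014], [Kong *et al.*, 2020], a known prior [Chen *et al.*, 2020], a public prior with restricted belief updates [Richardson and Faltings, 2024], or a common Gaussian target with a flat or known prior [Song *et al.*, 2026]. [Robertson, 2026] avoids peers by rerunning a worker on the same task. To our knowledge, no earlier mechanism is exactly and strictly truthful with finitely many agents, one continuous record per agent, unknown priors and hidden peer groups.

We borrow several tools. Centered scores come from [Dasgupta and Ghosh, 2013], and paying an unbiased estimate of a polynomial comes from [Kong, 2020]. Our construction approximates the spherical scoring rule [Gneiting and Raftery, 2007]. Using one attribute to unmix another is the multi-view method of moments [Anandkumar *et al.*, 2012].

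## 3 Settings

Each of $n$ risk-neutral agents privately observes a vector $X_i\in\mathbb R^d$ and reports any vector $y\in\mathbb R^d$. The center sees only the reports. Unless stated otherwise, $d\ge2$.

### 3.1 Belief Model

There are $K$ clusters with positive weights $\alpha_k$ summing to one. Cluster $k$ has a mean and a variance $\theta_{kj}=(\mu_{kj},s_{kj})$ for attribute $j$. Write $f_{\theta_{kj}}$ for the corresponding normal density. Given these parameters, the $X_i$ are independent with density
$$q_\theta(x)=\sum_{k=1}^K\alpha_k\prod_{j=1}^d f_{\theta_{kj}}(x_j).$$

The *global factors* are $G=(\alpha,H_1,\dots,H_d)$. Given $G$, the *local factors* $\theta_{kj}$ are independent, with $\theta_{kj}\sim H_j$. Agents do not observe the local factors, and the center does not know $G$.

Goel and Faltings describe beliefs one attribute at a time. Independence of the local factors across attributes is our explicit assumption about the joint belief. The attributes remain dependent in the realized population, through cluster membership.

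**Definition 1.** A mechanism is *strictly truthful* on a class of global factors if the following holds for each $G$ in the class, each agent, and each observation $x$ of finite prior density. When the others are truthful, reporting $x$ has positive expected payment given $(G,x)$, and every $y\ne x$ has strictly smaller expected payment.

Averaging over $G$ shows that an agent may hold any belief about $G$ within the class.

## 4 Mechanism (LFTS)

**Finite populations.** A *column* $\theta=(\theta_1,\dots,\theta_r)$ lists the parameters of $r$ clusters for one attribute. Put $f(x)=(f_{\theta_k}(x))_{k\le r}$. A *column score* is a vector $A(y;\theta)\in\mathbb R^r$ whose entries sum to zero and are permuted along with the clusters. Define
$$u_H(x,y)=\int\langle f(x),A(y;\theta)\rangle\,dH^r(\theta).$$
Any zero-sum vector function can be *symmetrized* into a column score by averaging over orderings of the clusters. This leaves $u_H$ unchanged. We construct column scores with
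$$|u_H(x,y)|<u_H(x,x)\qquad\text{for all }y\ne x.\tag{1}$$

For two attributes, each with its own column score, the *pair score* is
$$F=\sum_{l=1}^rA_l(y_1;\theta_{\cdot1})\,A_l(y_2;\theta_{\cdot2}).\tag{2}$$

**Lemma 1.** *For independent columns with laws $H_1^r$ and $H_2^r$, we have $\mathbb EF=0$ and, for each $k\le r$,*
$$\mathbb E\big[f_{\theta_{k1}}(x_1)f_{\theta_{k2}}(x_2)F\big]=\frac{u_{H_1}(x_1,y_1)\,u_{H_2}(x_2,y_2)}{r(r-1)}.$$

*Proof.* Symmetry and the zero sum give $\mathbb EA_l=0$. They also show that $\mathbb E[f_{\theta_k}(x)A_l]$ equals $u_H/r$ for $l=k$ and $-u_H/(r(r-1))$ otherwise. Multiply across the two columns and sum over $l$. ∎

Under (1), this product is positive at $(y_1,y_2)=(x_1,x_2)$ and strictly smaller elsewhere. For each pair of consecutive attributes, LFTS pays an unbiased estimate of a pair score, computed from the other agents' reports. The same agents serve for all pairs. Appendices A–C construct the scores and estimates.

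**Infinite populations.** The center takes the limiting empirical distribution of the other reports. If this is a finite mixture of product Gaussians, its components and weights are uniquely determined [Yakowitz and Spragins, 1968]. The center then pays $\log\ell(y;\theta)$, where
$$\ell(y;\theta)=\frac{q_\theta(y)}{\prod_{j=1}^d\frac1K\sum_{k=1}^Kf_{\theta_{kj}}(y_j)}.\tag{3}$$
Otherwise it pays zero.

**Example.** Take two equally weighted clusters with unit variances and means $(0,0)$ and $(2,2)$. The report $(2,2)$ predicts the true matching and earns $\log(1+\tanh^21)\approx0.46$. The report $(2,0)$ predicts the opposite matching and earns $\log(1-\tanh^21)\approx-0.87$.

## 5 Theoretical Properties

Complete proofs of the theorems are in the appendix.

**Theorem 1.** *For each $K\ge5$ there is an integer $n(K)$ with the following property. Fix $d\ge2$, $\lambda\in(0,1]$, and compact rectangles $\Theta_j\subset\mathbb R\times(0,\infty)$ with nonempty interior. For every $n\ge n(K)$, one mechanism is strictly truthful for all weights $\alpha$ and all priors $H_j$ on $\Theta_j$ satisfying $H_j\ge\lambda\,\mathrm{Unif}(\Theta_j)$.*

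This is the conclusion of the main PPTS theorem, with a strict equilibrium, a finite population and no oracle. The number of agents does not depend on $d$, $\lambda$, the rectangles or the smallest cluster weight. The clusters need not be separated.

Simply approximating a proper score would move its maximizer. We use approximations that satisfy the first-order condition exactly, so their error near the truth is quadratic and is absorbed by the loss from lying. We then estimate them without bias from unlabeled reports.

**Theorem 2.** *Suppose each attribute has a known variance, common to all clusters, and its cluster means lie in a known bounded interval. For $d\ge2$ and $n\ge6$, one mechanism is strictly truthful for all $K\ge5$, all weights, and all priors $H_j$ with at least five support points.*

Here the estimate uses five other agents. Its mean vanishes unless they belong to five different clusters, one of which contains the agent being paid. The center never learns whether this has happened.

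Theorems 1 and 2 are existence results. We do not bound the degrees of the polynomials they use. For each report the payment is integrable, but it can be negative and have infinite variance. The guarantees are conditional on the agent's observation, and they do not rank the truthful equilibrium against others.

**Theorem 3.** *With infinitely many agents and $d\ge2$, the payment $\log\ell$ is strictly truthful for all $K\ge2$, all weights, and all priors $H_j$ with densities. An equilibrium in which agents ignore their data and sample independently from a common distribution pays zero. A common transformation $y_j=a_jx_j+b_j$ pays no more in expectation than honesty.*

Thus, in the large-population regime of PPTS, the oracle can be removed while keeping the protection against heuristic and linear strategies. The payment is a logarithmic score for the agent's forecast of the matching.

## 6 Limits of Cluster Approximation

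Theorem 5 of [Goel and Faltings, 2019] asserts that PPTS stays incentive compatible when labels come from an *$\epsilon$-correct* algorithm, meaning one whose estimated cluster parameters and weights converge to the true ones. This fails if an agent may alter the attributes that determine her label.

**Example.** Take $d=2$, $K\ge2$ and equal weights. Let $H_1=H_2$ be uniform on a square of small side $\eta$ around $(0,1)$. Consider the algorithm that recovers the mixture and draws each label from its posterior given the report. Under honesty, reports and labels have the same joint law as measurements and true clusters, so the algorithm is $\epsilon$-correct.

Given label $k$, PPTS pays $\frac12\sum_j\log(KP_j(k\mid y_j))$, where $P_j$ is the posterior from attribute $j$ alone. An honest agent with $x\in[-1,1]^2$ earns $O(\eta)$. If she reports $(t,0)$, her second score is $O(\eta)$, and her label distribution is within a factor $1+O(\eta)$ of $P_1(\cdot\mid t)$. Almost surely, $P_1(\cdot\mid t)$ tends to a point mass as $t\to\infty$. By bounded convergence, her payoff tends to $\frac12\log K+O(\eta)$, so the lie is profitable.

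Theorem 3 covers these priors, as does Theorem 1 when $K\ge5$. The next result shows that some assumption on the joint belief is unavoidable.

**Theorem 4.** *Fix $K,d\ge1$, equal weights, $\lambda\in(0,1)$, and rectangles as in Theorem 1. Let the vectors $(\theta_{k1},\dots,\theta_{kd})$ be independent with common law $H$ on $\prod_j\Theta_j$. For a mechanism with finitely or infinitely many agents, let $S(y;\theta)$ be the expected payment for report $y$, given $\theta$ and honest peers. Assume $S$ is measurable and bounded for bounded $y$.*

*Suppose honesty is a best response at every observation, for every $H$ whose density relative to the uniform law lies in $[\lambda,1/\lambda]$. Then $S(y;\cdot)=S(y';\cdot)$ almost everywhere, for all $y,y'$.*

In particular, Theorem 1 is false for $d=1$ and $\lambda<1$.

## 7 Conclusions

When Gaussian cluster parameters are independent across attributes, a personal record predicts how the attributes are matched in the population. Under the conditions of Theorems 1 and 2, this gives exact incentives with finitely many agents and no labels. It remains open whether bounded payments suffice, and whether finite populations suffice for $2\le K\le4$.

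## Appendix

### A. Polynomial Scores with Exact Incentives

Let $T$ be a compact box of parameters, and let $v(y;\theta)\in\mathbb R^q$ be smooth for $y\in\mathbb R$ and $\theta$ in a neighborhood of $T$. Primes denote derivatives in $y$. Put
$$\Gamma=|v|^2|v'|^2-\langle v,v'\rangle^2,\qquad e=v/|v|.$$
We say that $v$ *separates* on a compact set $C\subseteq T$ if:

- **(S1)** $\Gamma>0$ on $\mathbb R\times U$ for some open $U\supseteq C$.
- **(S2)** There are no sequences $\theta^t\in C$, $x_t$ and $y_t$, with $y_t$ bounded and $\inf_t|x_t-y_t|>0$, along which $|\langle e(x_t;\theta^t),e(y_t;\theta^t)\rangle|\to1$.

**Lemma 2.** *Let $v$ separate on $C$, let $w\ge|v|$ be positive and continuous on $\mathbb R\times T$, and let $\delta>0$. There is a vector $B(y;\theta)\in\mathrm{span}(v(y),v'(y))$ with the following properties.*

1. *On each bounded interval of $y$, its entries are polynomials in $\theta$ and $(v,v',v'')$, homogeneous of degree 7 in $(v,v',v'')$, with coefficients smooth in $y$.*
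2. *There are functions $\kappa_\pm(x,y)$, independent of $\theta$ and positive for $x\ne y$, such that for all $\theta\in T$,*
$$\langle v(x),B(x)\pm B(y)\rangle\ge\big(\mathbf 1_C(\theta)|v(x)|-\delta w(x)\big)\,\kappa_\pm(x,y).$$

*Proof.* **The margin.** On $\mathbb R\times C$ we have $|e'|^2=\Gamma/|v|^4>0$. Use Taylor's theorem for $x$ near $y$, and (S2) elsewhere. This gives a positive continuous function $\gamma$ such that, for $\theta\in C$,
$$1+\langle e(x),e(y)\rangle\ge\gamma(y),\qquad 1-\langle e(x),e(y)\rangle\ge\gamma(y)\min\{1,(x-y)^2\}.$$
Set $\kappa_+=(\gamma(x)+\gamma(y))/2$ and $\kappa_-=\kappa_+\min\{1,(x-y)^2\}$.

Choose a smooth $\chi(\theta)\in[0,1]$, equal to one on $C$ and compactly supported in $U$. By symmetry in $x$ and $y$, the vector $B^*=\chi e$ satisfies
$$\langle v(x),B^*(x)\pm B^*(y)\rangle\ge\mathbf 1_C|v(x)|\,\kappa_\pm.\tag{4}$$

**The first-order condition.** For smooth $\psi(y,\theta)$, put $a=\Gamma\psi$, $b=2\Gamma'\psi+\Gamma\psi'$ and
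$$B[\psi]=\big(|v'|^2a-\langle v,v'\rangle b\big)v+\big(|v|^2b-\langle v,v'\rangle a\big)v'.$$
Then $\langle B[\psi],v\rangle=\Gamma^2\psi$ and $\langle B[\psi],v'\rangle=(\Gamma^2\psi)'$. Hence, for every $\psi$,
$$\langle B[\psi]',v\rangle=0.\tag{5}$$
For the smooth function $\psi^*=\chi|v|/\Gamma^2$, extended by zero, these two inner products show that $B[\psi^*]=B^*$.

**Approximation.** Take a smooth partition of unity $(\zeta_l)_{l\in\mathbb Z}$ with $\zeta_l$ supported in $[l-1,l+1]$. Take polynomials $p_l(y,\theta)$ approximating $\psi^*$ in $C^2([l-1,l+1]\times T)$. Then $B=B[\sum_l\zeta_lp_l]$ has property 1. Given any positive continuous $\varepsilon(y)$, sufficiently accurate choices of $p_l$ make $E=B-B^*$ satisfy $|E|+|E'|\le\varepsilon(y)$ on $\mathbb R\times T$.

By compactness, there is a positive continuous $c(z)$ with $|v(x)-v(z)|\le c(z)w(x)|x-z|$ whenever $|x-z|\le1$ and $\theta\in T$. Choose
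$$\varepsilon(z)=\frac{\delta\min_{|t-z|\le1}\gamma(t)}{2+c(z)}.$$
Then $|\langle v(x),E(x)\pm E(y)\rangle|\le\delta w(x)\kappa_+$ for all $x,y$. For $|x-y|<1$, (5) gives the sharper bound
$$|\langle v(x),E(x)-E(y)\rangle|=\Big|\int_y^x\langle v(x)-v(z),E'(z)\rangle\,dz\Big|\le\delta w(x)\kappa_+(x-y)^2.$$
Together with (4), these bounds give property 2. ∎

### B. Proof of Theorem 1

Columns now have length $K$. The first lemma replaces the oracle.

**Lemma 3.** *There are an integer $n_0$, a function $c(\alpha)>0$ and a symmetric polynomial $\rho\ge0$ of a column, all depending only on $K$, with the following properties.*

1. *For each fixed $\theta_1$, the polynomial $\rho(\theta_1,\cdot)$ is not identically zero.*
2. *Let $F$ be a polynomial in two columns and the densities $f_{\theta_{kj}}(y_j)$, $j=1,2$. Suppose it has degree at most 7 in each density and is invariant under relabeling the clusters. Then some statistic of $n_0$ honest reports has mean $c(\alpha)\rho(\theta_{\cdot1})\rho(\theta_{\cdot2})F$ given $(\alpha,\theta)$. Its absolute mean is bounded on compact sets of $\theta$, uniformly in $\alpha$.*

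*Proof.* **Step 1: estimation with labels.** Let $Z_1,\dots,Z_4$ be independent $\mathcal N(\mu,s)$ variables. The real part of $\big(\frac{Z_1+Z_2}2+\mathrm i\frac{Z_1-Z_2}2\big)^a$ has mean $\mu^a$. A constant multiple of $(Z_3-Z_4)^{2b}$ has mean $s^b$.

Let $\bar Z$ be the sample mean and $R^2=\sum_t(Z_t-\bar Z)^2$. The normalized residual vector is uniform on a two-dimensional sphere. So, given $(\bar Z,R)$, the variable $Z_1$ is uniform on $\bar Z\pm\sqrt3R/2$. Consequently the classical estimator
$$\mathbf 1\{|y-\bar Z|\le\sqrt3R/2\}\big/(\sqrt3R)$$
has mean $f_{(\mu,s)}(y)$.

Using separate samples for separate factors, we get an unbiased estimator $h$ of $F$ from $4+7\cdot4=32$ samples of each $f_{\theta_{kj}}$. It remains integrable if samples come from the wrong clusters, because $R$ is still the norm of a nondegenerate three-dimensional Gaussian vector.

**Step 2: signed weights.** Let $M_l(\mu,s)$ be the $l$-th normal moment. Define
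$$\Phi_j=\big(M_l(\theta_{kj})\big)_{0\le l<K,\;1\le k\le K},\qquad D_j=\det\Phi_j,\qquad \omega_{kj}(z)=\sum_{l<K}(\operatorname{adj}\Phi_j)_{kl}\,z^l.$$
For an agent in cluster $k'$, the mean of $\omega_{kj}$ at her $j$-th attribute is $D_j\mathbf 1\{k=k'\}$.

Take $64K$ agents indexed by $(j,k,t)$, with $j\le2$, $k\le K$ and $t\le32$. Feed attribute $j$ of agent $(j,k,t)$ into $h$ as a sample of $f_{\theta_{kj}}$. For a permutation $\pi$, let $\Omega_\pi$ be the product over these agents of $\omega_{\pi(k),3-j}$, evaluated at the agent's other attribute $3-j$. Put $\Omega=\sum_\pi\Omega_\pi$.

Given the agents' clusters, $\Omega_\pi$ and $h$ are independent. Moreover, $\Omega_\pi$ has mean zero unless every agent $(j,k,t)$ belongs to cluster $\pi(k)$. By the invariance of $F$,
$$\mathbb E[\Omega h]=K!\,\Big(\prod_k\alpha_k\Big)^{64}(D_1D_2)^{32K}F.\tag{6}$$

The weight $\Omega$ is a polynomial in the reports. It has finitely many unknown coefficients, which are polynomials in $\theta$ and do not depend on $F$. Relabeling the clusters permutes the $\omega_{kj}$ and multiplies each by the sign of the relabeling. The number of factors is even, so the coefficients are invariant. By the fundamental theorem on multisymmetric polynomials [Weyl, 1939], they are polynomials in the power sums
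$$\sum_k\mu_{k1}^{a_1}s_{k1}^{b_1}\mu_{k2}^{a_2}s_{k2}^{b_2}.\tag{7}$$

**Step 3: power sums from population moments.** For attribute 1, put $m_l=(M_l(\theta_{k1}))_k$ and $b_l=\Phi_2\operatorname{diag}(\alpha)m_l$, with $m_{-1}=0$. The entries of $b_l$ are moments of $q_\theta$. The recurrence $M_{l+1}=\mu M_l+lsM_{l-1}$ gives
$$b_{l+1}=Y_1b_l+l\,S_1b_{l-1},\qquad Y_1=\Phi_2\operatorname{diag}(\mu_{\cdot1})\Phi_2^{-1},\quad S_1=\Phi_2\operatorname{diag}(s_{\cdot1})\Phi_2^{-1}.$$

Let $N_1$ be the $2K\times2K$ matrix with columns $(b_l;\,l\,b_{l-1})$, $0\le l<2K$. Let $\Delta_1$ be the determinant of the matrix with columns $(m_l;\,l\,m_{l-1})$. Then
$$(Y_1\;\;S_1)=(b_1\cdots b_{2K})\,N_1^{-1},\qquad \det N_1=\Big(\prod_k\alpha_k\Big)^2D_2^2\Delta_1.$$
Define $Y_2,S_2,N_2,\Delta_2$ by exchanging the attributes. The moment matrix $N=\Phi_2\operatorname{diag}(\alpha)\Phi_1^\top$ satisfies $NY_2^\top N^{-1}=\Phi_2\operatorname{diag}(\mu_{\cdot2})\Phi_2^{-1}$, and likewise for $S_2$.

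Thus (7) is the trace of a product of the matrices $Y_1$, $S_1$, $NY_2^\top N^{-1}$ and $NS_2^\top N^{-1}$. All these inverses exist wherever
$$W=(\det N\det N_1\det N_2)^2=\Big(\prod_k\alpha_k\Big)^{10}(D_1D_2)^6(\Delta_1\Delta_2)^2$$
is nonzero.

In a column with equal variances and distinct means, $D$ is a Vandermonde determinant and $\Delta$ is a confluent Vandermonde determinant, so both are nonzero. Hence $W\ne0$ on a dense set. It follows that, for some integer $p\ge1$, each coefficient of $W^p\Omega$ is a polynomial in the moments of $q_\theta$. By continuity, these identities also hold where $W=0$.

Estimate each such polynomial without bias, using a fresh agent for each moment factor, and substitute the estimates into $W^p\Omega h$. The number of agents depends only on $K$. Equation (6) gives property 2 with $\rho=D^{32K+6p}\Delta^{2p}$. The equal-variance columns give property 1. ∎

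Now fix an attribute with rectangle $\Theta$, and let $T=\Theta^K$. Write $\sigma=\prod_ks_k^2$, let $\bar f$ be the average entry of $f$, and set
$$v=\sigma\,(f-\bar f\,\mathbf 1),\qquad w=\sigma\sum_kf_{\theta_k}\ge|v|.$$
The factor $\sigma$ makes $v,v',v''$ linear in $f$ with coefficients polynomial in $(y,\theta)$. A *slice* of a subset of $T$ is obtained by fixing $\theta_1$. We measure slices by the uniform probability on $\Theta^{K-1}$.

**Lemma 4.** *If $K\ge5$, then $v$ separates on a compact set $C\subseteq T$ whose slices all have measure at least $1/2$. Moreover, $\rho$ and $|v|/w$ are bounded away from zero on $\mathbb R\times C$.*

*Proof.* Call a column *regular* if:

- **(a)** its variances are distinct and $\rho>0$;
- **(b)** $\mathbf 1,f(x),f(y)$ are linearly independent whenever $x\ne y$;
- **(c)** $\mathbf 1,f(y),f'(y)$ are linearly independent for all $y$;
- **(d)** no $K-1$ entries of $f(y)$ agree, for any $y$.

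**Irregular columns have null slices.** For (a), this follows from Lemma 3. For the other conditions we use the fact that a real-analytic set is a countable union of analytic manifolds [Bierstone and Milman, 1988]. In particular, if its fibers over a $p$-dimensional manifold have dimension at most $q$, then it has dimension at most $p+q$.

If (b) fails, then $af_{\theta_k}(x)+bf_{\theta_k}(y)$ takes the same value for all $k$, for some $x\ne y$ and some unit vector $(a,b)$. This expression is a nonconstant analytic function of $\theta_k$: it tends to zero as $s_k\to\infty$, and the ratio of the two densities is nonconstant. So, given $\theta_1$ and the three parameters $x$, $y$, $(a,b)$, each other $\theta_k$ lies in a set of dimension at most one. The failures in a slice are therefore the projection of a set of dimension at most
$$3+(K-1)<2(K-1).$$

The same argument bounds the dimension for (c) by $K+1$. For (d), suppose first that the exceptional cluster is cluster 1. We then have $y$, the common value and $K-1$ curves. Otherwise we have $y$, the two parameters of the exceptional cluster and $K-2$ curves. Both cases have dimension at most $K+1$. All these projections are null.

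**Choice of $C$.** The irregular columns in $T$ form a countable union of compact sets $Z_1,Z_2,\dots$, as one sees by restricting $(x,y)$ to compact sets. The slice measure of the closed $\eta$-neighborhood of $Z_l$ is upper semicontinuous in $\theta_1$, and it decreases to zero as $\eta\downarrow0$. By Dini's theorem, the convergence is uniform. For each $l$, remove from $T$ an open neighborhood of $Z_l$ whose slices have measure at most $2^{-l-1}$. The remainder $C$ is compact, consists of regular columns, and has the required slices.

**Condition (S1).** Let $U$ be the set of columns that have distinct variances and satisfy (c). Take three clusters with $s_1>s_2>s_3$. Their minor of $(\mathbf 1,f,f')$, divided by $yf_{\theta_1}(y)f_{\theta_2}(y)$, tends to $1/s_1-1/s_2\ne0$ as $|y|\to\infty$, locally uniformly in $\theta$. For bounded $y$, condition (c) persists under small perturbations by compactness. So $U$ is open, and $\Gamma>0$ on $\mathbb R\times U$.

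**Condition (S2).** Pass to a subsequence along which $\theta^t$ and $y_t$ converge. If $x_t$ has a finite limit point, a violation contradicts (b). If $|x_t|\to\infty$, then $f(x_t)/\sum_kf_{\theta_k}(x_t)$ tends to the coordinate vector of the cluster with the largest variance, and a violation contradicts (d).

The same limit, together with (c) for bounded arguments, bounds $|v|/w$ from below. Compactness and (a) bound $\rho$ from below. ∎

**Proof of Theorem 1.** For each attribute, take $B$ from Lemma 2, with $\delta$ chosen below. Let $\bar B$ be its symmetrization and put $A=\rho\bar B$. Since $B\perp\mathbf 1$, we have $\langle f(x),B(y)\rangle=\langle v(x),B(y)\rangle/\sigma$.

By Lemma 4, $\rho|v(x)|/\sigma\ge c_0f_{\theta_1}(x)$ on $\mathbb R\times C$ for some $c_0>0$. Put $g_H(x)=\int f_{\theta_1}(x)\,dH(\theta_1)>0$. The slice bound and $H\ge\lambda\,\mathrm{Unif}(\Theta)$ give
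$$\int_Cf_{\theta_1}(x)\,dH^K\ge\tfrac12\lambda^{K-1}g_H(x).$$
Multiplying the inequality of Lemma 2 by $\rho/\sigma$ and integrating yields
$$u_H(x,x)\pm u_H(x,y)\ge\kappa_\pm(x,y)\,g_H(x)\Big(\tfrac12c_0\lambda^{K-1}-\delta K\max_T\rho\Big).$$
Neither $c_0$ nor $\rho$ depends on $\delta$. A small enough $\delta$ therefore gives (1) for all admissible $H$ at once.

For each pair $(j,j+1)$, apply Lemma 3 to the pair score of the two vectors $\bar B$, and pay the sum of the resulting statistics. Each has conditional mean $c(\alpha)$ times the pair score of the two vectors $A$. By Bayes' rule and Lemma 1, an agent who observes $x$ and reports $y$ expects
$$\frac{c(\alpha)}{K(K-1)}\sum_{j=1}^{d-1}\frac{u_{H_j}(x_j,y_j)\,u_{H_{j+1}}(x_{j+1},y_{j+1})}{g_{H_j}(x_j)\,g_{H_{j+1}}(x_{j+1})}.$$
By (1), this is positive at $y=x$ and strictly smaller at every other $y$. Take $n(K)=n_0+1$. ∎

### C. Proof of Theorem 2

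Rescale so that the variances equal one and the means lie in a compact interval $I$. Columns are now $\mu\in T=I^5$. For $0\le k\le4$, let $v_k(x)$ be the divided difference of $t\mapsto f_t(x)$ at $\mu_1,\dots,\mu_{k+1}$, with repeated nodes allowed. Put $v=(v_1,\dots,v_4)$.

The Hermite–Genocchi formula gives
$$v_k(x)=\frac1{k!}\,\mathbb E\big[\mathrm{He}_k(x-\xi_k)f_{\xi_k}(x)\big].\tag{8}$$
Here $\mathrm{He}_k$ is the monic Hermite polynomial, and $\xi_k$ is a convex combination of $\mu_1,\dots,\mu_{k+1}$ with weights uniform on the simplex. In particular, $v$ is smooth, $\int v_0=1$, and $\int v_k=0$ for $k\ge1$.

The space $\mathcal E_k=\mathrm{span}(v_0,\dots,v_k)$ consists of the functions $e^{-x^2/2}\sum_ap_a(x)e^{ax}$, where $\deg p_a$ is less than the multiplicity of the node $a$. It has dimension $k+1$. By repeated use of Rolle's theorem, a nonzero member has at most $k$ real zeros, counted with multiplicity. Hence any $k+1$ Hermite interpolation conditions can be met in $\mathcal E_k$.

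**The map $v$ separates on $T$.** Suppose $av(x)+bv(y)=0$ with $x\ne y$. Then $ag(x)+bg(y)=c\int g$ for some $c$ and all $g\in\mathcal E_4$. Choose a nonzero $g$ with double zeros at $x$ and $y$. By the zero bound it does not change sign, so $c=0$. Interpolation then gives $a=b=0$. The same $g$ shows that $v(y)$ and $v'(y)$ are independent. This proves (S1), and it proves (S2) for bounded $x_t$.

By reflection, it remains to treat $x_t\to+\infty$, with $\mu^t\to\mu$ and $y_t\to y$. Reordering the nodes changes $v$ by an invertible matrix that is continuous in $\mu$, since both orderings give continuous bases of $\{g\in\mathcal E_4:\int g=0\}$. We may therefore assume that the nodes are nondecreasing.

The variables in (8) can then be coupled so that $\xi_k\le\xi_4$, because $\xi_{k+1}$ is a convex combination of a copy of $\xi_k$ and the next node. For large $x$, the density $f_t(x)$ increases in $t\in I$. So $v_k(x)/v_4(x)=O(x^{k-4})$ uniformly, and $e(x_t)\to(0,0,0,1)$.

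A violation of (S2) would thus force $v_1(y)=v_2(y)=0$. Then $g(y)=v_0(y)\int g$ on $\mathcal E_2$, with $v_0(y)>0$. A nonzero $g\in\mathcal E_2$ with a double zero at $y$ does not change sign, which is a contradiction.

Lemma 2, with $C=T$, $w=|v|$ and $\delta=1/2$, now gives $|\langle v(x),B(y)\rangle|<\langle v(x),B(x)\rangle$ for all $\mu\in T$ and $y\ne x$.

**The column score.** For distinct nodes we have $v=Lf$, where $L(\mu)$ is a $4\times5$ matrix with $L\mathbf 1=0$. With $V=\prod_{a<b}(\mu_a-\mu_b)$, the matrix $VL$ is polynomial. Also, $V^7B$ is polynomial in $\mu$ and homogeneous of degree 7 in $f(y)$. Let $A$ be the symmetrization of
$$V^2e^{7|\mu|^2/2}\,(VL)^\top(V^7B).$$
This vector sums to zero and vanishes when two nodes coincide. Its inner product with $f(x)$ is $V^{10}e^{7|\mu|^2/2}\langle v(x),B(y)\rangle$. Five support points give $H^5(V\ne0)>0$, so $A$ satisfies (1).

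**The estimate.** For fixed $y$, each entry of $A$ is a linear combination of products over the five nodes of functions $\mu^pe^{b\mu+\beta\mu^2/2}$ with $\beta\ge0$. For $Z\sim\mathcal N(\mu,1)$,
$$\mathbb E\Big[(1+\beta)^{-1/2}\exp\frac{2bZ+\beta Z^2-b^2}{2(1+\beta)}\Big]=e^{b\mu+\beta\mu^2/2}.$$
Differentiating in $b$ supplies the powers of $\mu$. Thus $A$ has an integrable unbiased estimator $\hat A$ that uses one sample per node.

Choose five other agents and let $Z_j\in\mathbb R^5$ list their reports of attribute $j$. Pay
$$\sum_{j=1}^{d-1}\big\langle\hat A(y_j;Z_j),\,\hat A(y_{j+1};Z_{j+1})\big\rangle.$$
Condition on the clusters of all six agents. Given the means, each term has as its expectation the pair score of the five peers' clusters. There are three cases.

- If two peers share a cluster, the pair score is zero.
- If their clusters are distinct and exclude the paid agent's cluster, its expectation is zero by Lemma 1.
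- Otherwise, Lemma 1 gives a positive multiple of $u_{H_j}(x_j,y_j)\,u_{H_{j+1}}(x_{j+1},y_{j+1})$.

The last case has positive probability because $K\ge5$. Inequality (1) completes the proof. ∎

### D. Proof of Theorem 3

Almost surely the parameters within each column are distinct, and the center recovers the mixture. Condition on $G$ and on the unordered set of parameters in each column. The $(K!)^d$ arrangements are equally likely, and the average of $q_\theta(x)$ over them is the denominator of (3). So the posterior of an arrangement after observing $x$ is $P_x(\theta)=\ell(x;\theta)/(K!)^d$.

Honesty therefore earns the Kullback–Leibler divergence of $P_x$ from the uniform law. Reporting $y$ loses $\mathrm{KL}(P_x\|P_y)$. The posterior of $\theta$ given $(G,x)$ has a density, and $\ell$ is analytic in $\theta$. It thus suffices to show that neither $\ell(x;\cdot)-1$ nor $\ell(x;\cdot)-\ell(y;\cdot)$ vanishes identically when $y\ne x$.

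If either did, averaging over relabelings of the clusters would give the same identity for equal weights. Choose $j$ with $x_j\ne y_j$, choose another attribute $l$, and set all variances to one. Assign means as follows.

- In attribute $j$, give cluster 1 the mean $y_j+1$ and the others $y_j-1$.
- In attribute $l$, give cluster 1 the mean $x_l$ and the others $x_l+1$.
- In every other attribute, give all clusters the same mean.

Then $\ell(y;\theta)=1$. Let $a_k$ and $b_k$ be the cluster densities at $x_j$ and $x_l$, each normalized to have average one. We get
$$\ell(x;\theta)-1=\tfrac{K-1}{K^2}(a_1-a_2)(b_1-b_2)\ne0.$$
This rules out both identities and proves strict truthfulness.

In an equilibrium with a common heuristic distribution, the payment is zero by definition unless that distribution is a mixture of product Gaussians. If it is such a mixture, almost every point of $\mathbb R^d$ is a best response, so $\ell$ is constant by continuity. Since $\ell$ is a ratio of probability densities, the constant is one and the payment is zero.

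Finally, a common transformation with all $a_j\ne0$ leaves (3) unchanged, because the Jacobians cancel. If some $a_j=0$, the report distribution is singular and the payment is zero. ∎

### E. Proof of Theorem 4

Let $z_t$, $t\in[0,1]$, run along the segment from $y$ to $y'$. Write $q_t=q_\theta(z_t)$ and $S_t=S(z_t;\theta)$. Both are symmetric in the clusters. Since honesty is a best response,
$$\int q_tS_t\,dH^K=\max_{t'}\int q_tS_{t'}\,dH^K.$$
We use the envelope argument of [Milgrom and Segal, 2002]. The right side is Lipschitz in $t$, and its derivative is $\int\dot q_tS_t\,dH^K$ wherever it exists. Hence
$$J_t(\theta)=q_tS_t-q_0S_0-\int_0^t\dot q_\tau S_\tau\,d\tau$$
integrates to zero against $H^K$ for every admissible $H$.

The homogeneous polynomial $h\mapsto\int J_t(\theta)\prod_kh(\theta_{k\cdot})\,d\theta$ thus vanishes near the constant function in $L^\infty$, and so vanishes identically. Since $J_t$ is symmetric, polarization gives $J_t=0$ almost everywhere, for each $t$.

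By Fubini's theorem, for almost every $\theta$ we have $J_t(\theta)=0$ for almost every $t$ and for $t=1$. For such $\theta$, the absolutely continuous function $g(t)=q_0S_0+\int_0^t\dot q_\tau S_\tau\,d\tau$ satisfies $\dot g=(\dot q/q)\,g$ almost everywhere. So $g/q$ is constant, and $S_1=g(1)/q_1=g(0)/q_0=S_0$. ∎
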